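\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{xspace}

\spnewtheorem*{proofone}{Proof of Theorem 1}{\itshape}{\rmfamily}
\spnewtheorem*{prooftwo}{Proof of Theorem 2}{\itshape}{\rmfamily}
\spnewtheorem*{proofthree}{Proof of Theorem 3}{\itshape}{\rmfamily}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\np}{\ensuremath{\mathbf{NP}}\xspace}
\newcommand{\kkm}{{\tt Kernel $k$-means}\xspace}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Breaking the Ice: Instance-Optimal Bandwidth Bounds for Kernel Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Instance-Optimal Bandwidth Bounds for Kernel Clustering}
\institute{}
\maketitle

\begin{abstract}
If the bandwidth of the RBF kernel is too small, kernel $k$-means returns whichever partition it is given. Ordozgoiti and Belanche showed that this happens below $\Delta^2/\log(3n)$ for $n$ points at minimum distance $\Delta$, and that the bound is tight up to constant factors on one family of instances. In this paper we determine the threshold of each individual data set. In particular, we prove that it equals, up to a factor $1+o(1)$, the first bandwidth at which the centered off-diagonal part of the kernel matrix has an absolute row sum above one. This holds uniformly over all data sets in $\mathbb R^d$ and all $2\le k\le n/2$ as $n/d\to\infty$. In arbitrary dimension, the same rule gives $\Delta^2$ divided by the threshold up to an additive constant, and we show that some constant error is unavoidable in polynomial time unless $\mathbf P=\np$. In addition, we give a nearly quadratic algorithm to locate the threshold, and a closed-form bound that removes the factor $\log n$ in fixed dimension.
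\keywords{clustering \and kernels \and kernel k-means \and bandwidth \and diagonal dominance.}
\end{abstract}

\section{Introduction}
Lloyd's algorithm \cite{lloyd} clusters a data set by moving each point to the nearest centroid until nothing changes. Since it only needs inner products, it can be run in the feature space of a kernel. The resulting method, \kkm \cite{dhillon}, can find clusters that no hyperplane separates, and is most often used with the Gaussian RBF kernel.

This kernel has a bandwidth $\sigma$, which the user must choose. Every point pulls the centroid of its own cluster towards itself, and for small $\sigma$ this pull outweighs all similarities between distinct points. The algorithm then freezes: every partition is a fixed point. Ordozgoiti and Belanche \cite[Theorem 1]{ob} proved that $n$ points at minimum distance $\Delta$ are frozen whenever
\begin{equation}\label{eq:old}
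\sigma\le\frac{\Delta^2}{\log(3n)},
\end{equation}
and suggested starting a hyperparameter search from this value. They also exhibited instances on which (\ref{eq:old}) is tight up to constant factors. The dimension of these instances, however, grows linearly with $n$, and their result does not say where the threshold of a given data set lies.

We make three contributions. First, we identify that threshold, up to a factor $1+o(1)$, for every data set with many more points than dimensions. We assume nothing about the distribution or the cluster structure of the data (sections \ref{sec:bound} and \ref{sec:locating}). Second, we replace $3n$ in (\ref{eq:old}) by $\min\{3(n-k+2)/4,\,3^{d+1}\}$, where $k$ is the number of clusters and $d$ the dimension. The constant $3/4$ is optimal, and exponential growth in $d$ is necessary (section \ref{sec:bound}). Third, we show that $\bigO(\log\log n)$ evaluations of the kernel matrix suffice to locate the threshold when $n/d$ is large, whereas for $d=n$ it is \np-hard to approximate it within any factor (section \ref{sec:computing}).

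\section{Related work}
The closest work is that of Ordozgoiti and Belanche \cite{ob}, and we know of no later improvement of (\ref{eq:old}). The underlying effect had been observed before. Dhillon et al. \cite{dhillontr} note that enlarging the diagonal of the kernel matrix ties points to their current clusters, and Greene and Cunningham \cite{greene} evaluate remedies for diagonal dominance in document clustering. In \cite{silva,lederman}, the authors study the same effect for the linear kernel. They prove that for very noisy Gaussian mixtures, in dimension far larger than $n$, essentially all partitions are fixed points with high probability. These results give sufficient conditions in a random model, while ours are deterministic and two-sided. Marin et al. \cite{marin} analyze a different consequence of small bandwidths, a bias of the objective towards dense regions. Costa and Thompson \cite{costa} use the spectrum of a centered kernel matrix to predict when fuzzy clustering collapses to uniform memberships.

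Two of our tools are classical. The single sign change in the proof of Lemma \ref{lem:transfer} is the device behind the cut criterion of Karlin and Novikoff \cite{karlin}. In Lemma \ref{lem:local} we recover a Gram matrix from squared distances, as in classical scaling \cite{young}, and use the principle that a matrix close to the identity has large rank (see \cite{alon}).

\section{Preliminaries}
Throughout, $X\subset\mathbb R^d$ is a set of $n$ distinct points, $\Delta=\min_{x\ne y}\|x-y\|$, and logarithms are natural. A $k$-partition divides $X$ into $k$ non-empty clusters. The RBF kernel matrix has entries $K_\sigma(x,y)=\exp(-\|x-y\|^2/\sigma)$. We write $\phi$ for the feature map and $m_A$ for the mean of $\phi$ over a cluster $A$. As in \cite{ob}, \kkm reassigns a point only if another centroid is strictly closer to it than its own.

\subsubsection{Matrices:}
Vectors and matrices are indexed by $X$. We write $\one_S$ for the indicator vector of $S$, $\one=\one_X$, $e_x=\one_{\{x\}}$, $h(S)=h^T\one_S$ and $M(S,T)=\one_S^TM\one_T$. The matrix $f[M]$ results from applying $f$ to each entry of $M$, and $\|M\|_\infty=\max_x\sum_y|M(x,y)|$. Let $H=I-\frac1n\one\one^T$ be the centering matrix. Our results are stated in terms of the seminorm
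\[
\nu(M)=\|HMH\|_\infty ,
\]
which can be evaluated with $\bigO(n^2)$ operations.

\subsubsection{Gaps:}
Consider distinct clusters $A,B$ of sizes $a,b$ and a point $x\in A$. Put
\[
p=2e_x-\frac{\one_A}{a}-\frac{\one_B}{b},\qquad q=\frac{\one_A}{a}-\frac{\one_B}{b},\qquad w=\frac1a+\frac1b,
\]
and define $G_M=p^TMq$. For symmetric $M$,
\begin{equation}\label{eq:gap}
G_M=\frac{2M(x,A)}{a}-\frac{2M(x,B)}{b}-\frac{M(A,A)}{a^2}+\frac{M(B,B)}{b^2}.
\end{equation}
Expanding the squares gives $G_{K_\sigma}=\|\phi(x)-m_B\|^2-\|\phi(x)-m_A\|^2$. We call this the \textit{gap} of $x$ towards $B$. A point is reassigned exactly when one of its gaps is negative. Note that $G_I=w$, and that $G_M=G_{HMH}$ because the entries of $p$ and of $q$ sum to zero.

\section{The freezing bandwidth of Kernel $k$-means}
\label{sec:bound}
We begin by naming the best bound that could replace (\ref{eq:old}) for a particular data set.

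\begin{definition}{(Freezing bandwidth)}
The set $X$ is $k$-frozen at $\sigma$ if \kkm, run with $K_\sigma$, makes no reassignment from any $k$-partition. The freezing bandwidth $\sigma_k^*$ is the infimum of the values $\sigma>0$ at which $X$ is not $k$-frozen, or $\infty$ if there are none.
\end{definition}

This definition involves exponentially many partitions. We compare it with a quantity that involves no partitions and does not depend on $k$:
\[
\hat\sigma=\inf\{\sigma>0:\ \nu(K_\sigma-I)>1\}.
\]
The following is our main result.

\begin{theorem}\label{the:main}
Let $X\subset\mathbb R^d$ have $n$ points, and let $2\le k\le n/2$.
\begin{enumerate}
\item[(a)] If $\nu(K_\sigma-I)\le2/3$, then $X$ is $k$-frozen at $\sigma$. If $\nu(K_\sigma-I)>16$, it is not.
\item[(b)] In every dimension, $\left|\Delta^2/\sigma_k^*-\Delta^2/\hat\sigma\right|\le17$.
\item[(c)] There are absolute constants $C,\ell_0$ such that, if $\ell=\log(n/d)\ge\ell_0$, then $\sigma_k^*$ and $\hat\sigma$ are less than $2\Delta^2$ and
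\[
\left|\frac{\sigma_k^*}{\hat\sigma}-1\right|\le C\,\frac{\log\ell}{\ell}.
\]
For fixed $d$, the left-hand side is $\bigO(n^{-1/2}\log^{d/4}n)$, uniformly in $X$ and $k$.
\end{enumerate}
\end{theorem}

The first half of (a) already contains (\ref{eq:old}). Indeed, (\ref{eq:old}) implies $\|K_\sigma-I\|_\infty\le1/3$, and hence $\nu(K_\sigma-I)\le2/3$ by Lemma \ref{lem:gap} below. Part (c) says that, as $n/d\to\infty$, every data set is frozen up to $(1-o(1))\hat\sigma$, and no data set stays frozen up to $(1+o(1))\hat\sigma$. We have not optimized the constants, and our values of $C$ and $\ell_0$ are large.

If only $n$, $d$, $k$ and $\Delta$ are known, one can use the next bound, which has small explicit constants.

\begin{theorem}\label{the:closed}
Let $X\subset\mathbb R^d$ have $n$ points, let $2\le k\le n$ and put $N=n-k+2$. Then $X$ is $k$-frozen whenever
\[
\sigma\le\frac{\Delta^2}{\log\min\{3N/4,\ 3^{d+1}\}}.
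\]
\end{theorem}

Thus in fixed dimension (\ref{eq:old}) loses a factor of order $\log n$ on every data set. For a million points in the plane, the denominator drops from about $14.9$ to about $3.3$. Both theorems are proved in the appendix, using the lemmas of section \ref{sec:locating}.

\paragraph{Tight examples.}
The constant $3/4$ cannot be lowered, as a variant of the example in \cite{ob} shows. Let $a=\lceil N/2\rceil$ and $b=\lfloor N/2\rfloor$. Take $x=0$, let $B$ consist of $b$ orthonormal vectors, and let $A\setminus\{x\}$ be a regular simplex of side $1$. Move this simplex and $k-2$ singleton clusters far from each other and from the origin. Then $\Delta=1$, and with $\omega=e^{-1/\sigma}$ the gap of $x$ tends to
\[
\frac1a+\frac1b-2\omega-\frac{(a-1)(a-2)}{a^2}\,\omega+\frac{b-1}{b}\,\omega^2 .
\]
For $\omega=c/N$ this equals $(4-3c)/N+\bigO(N^{-2})$, which is negative for any fixed $c>4/3$ and large $N$.

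The dependence on $d$ is also of the right order. Let $d\ge3$, $N\ge12$ and $m=\min\{2^d,\lfloor N/2\rfloor-1\}$. A maximal set of points at mutual distance at least $1$ in a ball of radius $2$ has at least $2^d$ elements, since the unit balls around them cover that ball. Let $A$ consist of $m$ such points and a remote point $x$. Let $B$ have $N-m-1$ points, and place these and $k-2$ singletons far from everything else. In the limit the gap of $x$ is at most
\[
\frac{2}{m+1}-\frac{m(m-1)}{(m+1)^2}\,e^{-16/\sigma},
\]
which is negative when $e^{16/\sigma}<m/4$. Since $\Delta\ge1$, the worst-case value of $\Delta^2/\sigma_k^*$ is $\Theta(\min\{d,\log N\})$.

Finally, Theorem \ref{the:main}(c) needs a hypothesis on the dimension. If $X$ is a regular simplex, then $K_\sigma=(1-\omega)I+\omega\one\one^T$ with $\omega=e^{-\Delta^2/\sigma}$. All gaps are positive, so $\sigma_k^*=\infty$. On the other hand $\nu(K_\sigma-I)=2\omega(1-1/n)$, so $\hat\sigma$ is finite.

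\section{Locating the freezing bandwidth}
\label{sec:locating}
We rescale $X$ so that $\Delta=1$ and work with the inverse bandwidth $t=1/\sigma$. Let $E_t=K_{1/t}-I$. This matrix has zero diagonal and entries in $[0,e^{-t}]$, and its entrywise power of exponent $\gamma>0$ is $E_{\gamma t}$. Fix $2\le k\le n/2$, and let $t_{\min}$ and $t_{\max}$ be the smaller and the larger of $1/\sigma_k^*$ and $1/\hat\sigma$. The next notion lets us treat both thresholds at once.

\begin{definition}{(Quiet value)}
A value $t>0$ is quiet if $X$ is $k$-frozen at $1/t$ or $\nu(E_t)\le1$. It is doubly quiet if both conditions hold.
\end{definition}

Both conditions are closed in $t$, so every positive $t\ge t_{\min}$ is quiet. Moreover, $t_{\max}\le s$ whenever all $t\ge s$ are doubly quiet. Our task is therefore to show that slightly beyond a few quiet values, all values are doubly quiet.

We proceed as follows. We first show that $\nu(E_t)$ is bounded at quiet values. We then prove that two nearby quiet values force $E_t$, for larger $t$, to be a sparse matrix plus a term that centering almost annihilates. For sparse matrices, both thresholds occur when the largest row sum is about $1/2$.

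\subsection{A single bandwidth}
The first lemma gives sufficient conditions for freezing. It is valid for any number of clusters.

\begin{lemma}\label{lem:gap}
Let $M$ and $P$ be symmetric, and let $P$ have non-negative entries. Then
\[
|G_M|\le\tfrac32\nu(M)\,w,\qquad G_P\ge-2\|P\|_\infty\,w,\qquad \nu(P)\le2\|P\|_\infty .
\]
\end{lemma}
\begin{proof}
The rows of $R=HMH$ sum to zero, so
\begin{equation}\label{eq:half}
\tfrac12\nu(M)=\max_{y,S}R(y,S)=\max_{y,S}|R(y,S)| .
\end{equation}
Bounding the four terms of $G_R=G_M$ in (\ref{eq:gap}) by means of (\ref{eq:half}) gives the first claim. Dropping the non-negative terms of $G_P$ leaves at least $-\|P\|_\infty(2/b+1/a)$, which gives the second. For the third, let $\theta_y$ be the row sums of $P$ and $\bar\theta$ their mean. Then
\begin{equation}\label{eq:center}
(HPH)(y,S)=P(y,S)-\frac{|S|}{n}\theta_y-\frac1n\sum_{z\in S}\theta_z+\frac{|S|}{n}\bar\theta .
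\end{equation}
This is at most $(1-|S|/n)\theta_y+(|S|/n)\bar\theta\le\|P\|_\infty$, and (\ref{eq:half}) applies.
\qed
\end{proof}

For the converse we use an equivalent seminorm, in which each term involves only four entries:
\[
\mu(M)=\max_{x,x'}\frac1n\sum_{y,y'}\bigl|M(x,y)+M(x',y')-M(x',y)-M(x,y')\bigr| .
\]
The expression inside the absolute value is unchanged if $M$ is replaced by $HMH$, and its mean over $x',y'$ is $(HMH)(x,y)$. Hence
\begin{equation}\label{eq:equiv}
\nu(M)\le\mu(M)\le4\nu(M).
\end{equation}

\begin{lemma}\label{lem:necessary}
If $t$ is quiet, then $\mu(E_t)\le16$.
\end{lemma}
\begin{proof}
By (\ref{eq:equiv}) we may assume that $X$ is $k$-frozen at $1/t$. Fix $x\ne x'$ and let $h(y)=E_t(x,y)-E_t(x',y)$. Sort the other $n-2$ points by $h$. Split them into a lower part of size $\lceil(n-2)/2\rceil$ and an upper part, and let $c\in[-1,1]$ lie weakly between the values of $h$ on the two parts.

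Let $A'$ hold the $\lceil(n-k)/2\rceil$ lowest points and $B'$ the $\lfloor(n-k)/2\rfloor$ highest. Since $k\le n/2$, we have $\lfloor(n-k)/2\rfloor\ge\frac12\lceil(n-2)/2\rceil$. So each of $A'$ and $B'$ contains at least half of its part, namely the points whose values are farthest from $c$. Therefore
\begin{equation}\label{eq:trim}
\sum_{y\ne x,x'}|h(y)-c|\le2\sum_{y\in A'\cup B'}|h(y)-c| .
\end{equation}

Form the clusters $A=A'\cup\{x\}$ and $B=B'\cup\{x'\}$, and make singletons of the remaining $k-2$ points. Then $2\le b\le a\le3b/2$. Add the gap of $x$ towards $B$ and the gap of $x'$ towards $A$, both of which are non-negative. The last two terms of (\ref{eq:gap}) cancel, leaving
\[
0\le\frac1a+\frac1b+\frac1a\sum_{y\in A}(h(y)-c)-\frac1b\sum_{y\in B}(h(y)-c).
\]
As $h(x)\le0\le h(x')$, this yields
\[
\frac1a\sum_{y\in A'}|h(y)-c|+\frac1b\sum_{y\in B'}|h(y)-c|\le\frac{1-c}{a}+\frac{1+c}{b}\le\frac2b .
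\]
The right-hand side of (\ref{eq:trim}) is thus at most $4a/b\le6$. Since $h(x')=-h(x)$, we also have $|h(x)-c|+|h(x')-c|=2\max\{|h(x)|,|c|\}\le2$. It follows that $\frac1n\sum_{y,y'}|h(y)-h(y')|\le2\sum_y|h(y)-c|\le16$.
\qed
\end{proof}

\subsection{From two bandwidths to all others}
Centering creates cancellations, so we cannot treat $\nu(E_t)$ as a monotone function of $t$. The next lemma is our substitute for monotonicity. It shows that cancellation at two bandwidths forces cancellation in every smooth function of the kernel.

\begin{lemma}\label{lem:transfer}
Let $\epsilon>0$, and suppose that $s$ and $(1+\epsilon)s$ are quiet. Let $f\in C^1[0,1]$ satisfy $|f'(z)|\le L$ and $|f'(z)-f'(u)|\le L|z^\epsilon-u^\epsilon|$ for all $z,u\in[0,1]$. Then $\nu(f[E_s])\le48L$.
\end{lemma}
\begin{proof}
Given $z_1,\dots,z_4\in[0,1]$, write $\langle f\rangle=f(z_1)+f(z_2)-f(z_3)-f(z_4)$. Then $\langle f\rangle=\int_0^1g(z)f'(z)\,dz$, where
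\[
g(z)=\mathbb I\{z<z_1\}+\mathbb I\{z<z_2\}-\mathbb I\{z<z_3\}-\mathbb I\{z<z_4\}.
\]
Up to the sign of $g$, we may assume $z_1\le z_2$ and $z_1\le z_3\le z_4$. Then $g\le0$ on $[0,z_4)$ and $g\ge0$ on $[z_4,1]$, so $g(z)(z^\epsilon-z_4^\epsilon)\ge0$ everywhere. Splitting $f'(z)$ as $f'(z_4)+(f'(z)-f'(z_4))$, we get
\begin{align*}
|\langle f\rangle|&\le L|\langle z\rangle|+L\int_0^1g(z)(z^\epsilon-z_4^\epsilon)\,dz\\
&=L|\langle z\rangle|+L\left(\frac{\langle z^{1+\epsilon}\rangle}{1+\epsilon}-z_4^\epsilon\langle z\rangle\right)\le2L|\langle z\rangle|+L|\langle z^{1+\epsilon}\rangle| .
\end{align*}
Applying this to each term in the definition of $\mu$ gives
\[
\mu(f[E_s])\le2L\mu(E_s)+L\mu(E_{(1+\epsilon)s}).
\]
Lemma \ref{lem:necessary} and (\ref{eq:equiv}) complete the proof.
\qed
\end{proof}

We will apply the lemma to powers that are continued linearly beyond a cutoff. For $0<\tau<1$, $\beta\ge2$ and $\gamma=1+\beta\epsilon$, define $f_{\gamma,\tau}$ by $f_{\gamma,\tau}(0)=0$ and $f'_{\gamma,\tau}(z)=\gamma\min\{z^\epsilon,\tau^\epsilon\}^\beta$. Then $f_{\gamma,\tau}(z)=z^\gamma$ for $z\le\tau$, and the conditions on $f$ hold with
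\begin{equation}\label{eq:L}
L=\gamma\beta\,\tau^{\epsilon(\beta-1)} .
\end{equation}

\subsection{Reduction to sparse matrices}
We now bring in the dimension. With $\ell=\log(n/d)$, set
\begin{equation}\label{eq:param}
\tau=e^{-\ell/80},\qquad\epsilon=\frac{160\log\ell}{\ell},\qquad\text{so that}\qquad d=n\tau^{80},\quad\tau^\epsilon=\ell^{-2}.
\end{equation}
Below, $\ell_0$ is a sufficiently large absolute constant.

\begin{lemma}\label{lem:local}
Let $\ell\ge\ell_0$ and $s\ge1/2$, and suppose that $s$ and $(1+\epsilon)s$ are quiet. Call $x$ and $y$ neighbours if $E_s(x,y)>\tau$, and let $P_t$ agree with $E_t$ on pairs of neighbours and vanish elsewhere. Then every point has at most $\tau^2n$ neighbours, and
\[
\nu(E_t-P_t)\le704/\ell^2\qquad\text{for all }t\ge(1+2\epsilon)s .
\]
\end{lemma}
\begin{proof}
Define $r>0$ by $e^{-sr^2}=\tau$, so that neighbours are distinct points at distance less than $r$. Fix $x$ and let $S=\{y\in X:\|x-y\|<3r\}$.

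\emph{Step 1: $|S|\le\tau^2n$.} On $S\times S$, the off-diagonal entries of $E_s$ are at least $\zeta=\tau^{36}$. Let $f(1)=0$ and $f'(z)=1/\max\{z,\zeta\}$, so that $f=\log$ on $[\zeta,1]$. Since $\epsilon\le1$, we have $|z-u|\le|z^\epsilon-u^\epsilon|/\epsilon$ on $[0,1]$. Thus Lemma \ref{lem:transfer} applies with $L=\zeta^{-2}/\epsilon$, and the symmetric matrix $R=Hf[E_s]H$ has $\|R\|_\infty\le48L$. Also $|f(0)|=1+\log(1/\zeta)\le L$.

Let $D$ be the matrix of squared distances in $S$, let $H_S$ be the centering matrix of order $|S|$, and let $R_S$ be the restriction of $R$ to $S\times S$. The restriction of $f[E_s]$ is $-sD+f(0)I$, and it differs from $R_S$ by a matrix of the form $u\one^T+\one u^T$. Hence $\Gamma=-H_SDH_S$ satisfies
\[
s\Gamma=H_S\bigl(R_S-f(0)I\bigr)H_S .
\]
The spectral norm of a symmetric matrix is at most its largest absolute row sum, so the eigenvalues of $\Gamma$ are at most $49L/s\le98L$. On the other hand, $\Gamma$ is twice the Gram matrix of the points of $S$ after subtracting their mean. Its rank is therefore at most $d$, and its trace is $D(S,S)/|S|\ge|S|-1$. Consequently
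\[
|S|\le1+98Ld\le99n\tau^8/\epsilon\le\tau^2n .
\]

\emph{Step 2: $\|P_s\|_\infty\le64$.} By Step 1, at least $n/2$ points lie outside $S$. Fix one of them, $x'$. If $y$ is a neighbour of $x$ and $y'\notin S$, then $\|x'-y\|\ge2r$ and $\|x-y'\|\ge2r$. Since $4\tau^3\le1$,
\[
E_s(x,y)+E_s(x',y')-E_s(x',y)-E_s(x,y')\ge E_s(x,y)-2\tau^4\ge\tfrac12E_s(x,y).
\]
Summing over these $y$ and $y'$ gives $\frac14P_s(x,X)\le\mu(E_s)\le16$.

\emph{Step 3: the remainder.} Write $t=\gamma s$ with $\gamma=1+\beta\epsilon$ and $\beta\ge2$. As $\epsilon\le1/2$ we have $\gamma\le\beta$, so the constant in (\ref{eq:L}) satisfies $L\le\beta^2\ell^{-2(\beta-1)}\le4/\ell^2$. Outside pairs of neighbours, $f_{\gamma,\tau}[E_s]$ agrees with $E_t$. Moreover, $0\le f_{\gamma,\tau}(z)\le Lz$. Therefore
\[
f_{\gamma,\tau}[E_s]=(E_t-P_t)+P',
\]
where $P'$ is symmetric and $0\le P'\le LP_s$ entrywise. Lemmas \ref{lem:transfer} and \ref{lem:gap} and Step 2 give $\nu(E_t-P_t)\le48L+128L\le704/\ell^2$.
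\qed
\end{proof}

\subsection{The sparse case}
For a sparse matrix, the bound on $G_P$ in Lemma \ref{lem:gap} is nearly attained. To see this, we put all neighbours of a point into another cluster. We then dilute that cluster with random points, while keeping it much smaller than the cluster of the point itself.

\begin{lemma}\label{lem:sparse}
Let $1/n\le\eta\le1/100$. Let $P$ be symmetric and non-negative, with zero diagonal and at most $\eta^2n$ non-zero entries per row. Suppose that $\nu(E_t-P)\le\eta$, and put $\theta=\|P\|_\infty$.
\begin{enumerate}
\item[(i)] If $2\theta\le1-2\eta$, then $t$ is doubly quiet.
\item[(ii)] If $t$ is quiet, then $2\theta\le1+20\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:gap}, every gap is at least $(1-2\theta-\frac32\eta)w$, and $\nu(E_t)\le2\theta+\eta$. This proves (i).

For (ii), let row $x$ of $P$ have sum $\theta$ and support $S$. If $\nu(E_t)\le1$, then (\ref{eq:half}) and (\ref{eq:center}) give $2\theta(1-2\eta^2)\le\nu(P)\le1+\eta$, which suffices.

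Suppose instead that $X$ is $k$-frozen at $1/t$. The set $X\setminus(S\cup\{x\})$ has at least $2n/3$ points. Draw from it a uniformly random subset $U$ of size $\lceil\eta n\rceil\le2\eta n$. Two given distinct points both lie in $U$ with probability at most $9\eta^2$, so some choice of $U$ has $P(U,U)\le9\eta^2n\theta$. For $B=S\cup U$ we then have
\[
\eta n\le b\le3\eta n,\qquad P(B,B)\le2|S|\theta+P(U,U)\le11\eta^2n\theta\le11\eta\theta b .
\]
Make singletons of $k-2$ points outside $B\cup\{x\}$, and let $A$ be the rest. Then $a\ge n/3$, so $bw=1+b/a\le1+9\eta$. Since $P(x,A)=0$ and $P(x,B)=\theta$, equation (\ref{eq:gap}) and Lemma \ref{lem:gap} give
\[
0\le b\,G_{I+E_t}\le(1+9\eta)\left(1+\tfrac32\eta\right)-2\theta+11\eta\theta .
\]
For $\eta\le1/100$ this implies $2\theta\le1+20\eta$.
\qed
\end{proof}

Combining the last two lemmas, we obtain the statement behind both Theorem \ref{the:main}(c) and our algorithm.

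\begin{lemma}\label{lem:three}
Let $\ell\ge\ell_0$, let $\epsilon$ be as in (\ref{eq:param}) and let $s\ge1/2$. If $s$, $(1+\epsilon)s$ and $(1+\epsilon)^2s$ are quiet, then $s>1/2$ and $t_{\max}\le(1+\epsilon)^3s$.
\end{lemma}
\begin{proof}
Put $\eta=704/\ell^2$ and $s'=(1+\epsilon)^2s$. For $\ell\ge\ell_0$ we have $1/n\le\tau\le\eta\le1/300$ and $23\eta\le\epsilon/2$. By Lemma \ref{lem:local}, we can apply Lemma \ref{lem:sparse} to $P_t$ for every $t\ge s'$. Since $s'$ is quiet, $2\|P_{s'}\|_\infty\le1+20\eta$.

Let $t\ge(1+\epsilon)s'$, so that $t-s'\ge23\eta$. The support of $P_t$ does not depend on $t$, and all distances are at least $1$. Hence
\[
2\|P_t\|_\infty\le e^{-(t-s')}(1+20\eta)\le e^{-3\eta}\le1-2\eta ,
\]
and $t$ is doubly quiet. This proves the bound on $t_{\max}$.

If $s=1/2$, then $s'\le0.6$ and two points at distance $1$ are neighbours. This gives $2\|P_{s'}\|_\infty\ge2e^{-0.6}>1.09>1+20\eta$, a contradiction.
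\qed
\end{proof}

\section{Fast computation of the freezing bandwidth}
\label{sec:computing}

\subsection{Search on a geometric grid}
Plain bisection would find some bandwidth at which $\nu(K_\sigma-I)$ crosses $1$, with no guarantee that it is the first. Lemma \ref{lem:three} resolves this, since three consecutive values on a geometric grid certify all smaller bandwidths from the next grid value on. The resulting method is Algorithm \ref{alg:search}. It never runs \kkm, and its output serves all values of $k$ at once.

\begin{algorithm}[t]
\caption{Freezing bandwidth search}
Input: data set $X\subset\mathbb R^d$ with $\ell=\log(n/d)\ge\ell_0$
\begin{algorithmic}[1]
\STATE Compute all pairwise distances and divide them by their minimum $\Delta$
\STATE $\epsilon\gets160\log(\ell)/\ell$; let $s_j$ denote $(1+\epsilon)^j/2$
\STATE $lo\gets0$; $hi\gets\min\{j:s_j\ge\log(3n)\}$
\WHILE{$hi-lo>1$}
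\STATE $j\gets\lfloor(lo+hi)/2\rfloor$
\IF{$\nu(E_{s_i})\le1$ for $i=j,j+1,j+2$}
\STATE $hi\gets j$
\ELSE
\STATE $lo\gets j$
\ENDIF
\ENDWHILE
\STATE Output $\sigma_0=\Delta^2/s_{hi+3}$
\end{algorithmic}
\label{alg:search}
\end{algorithm}

\begin{corollary}
Algorithm \ref{alg:search} performs $\bigO(n^2(d+\log\log n))$ operations, counting each evaluation of an elementary function as one. For all $2\le k\le n/2$, its output satisfies
\[
\sigma_0\le\sigma_k^*\le(1+\epsilon)^7\sigma_0 .
\]
\end{corollary}
\begin{proof}
The index $0$ fails the test by Lemma \ref{lem:three}, and the initial value of $hi$ passes it by Lemma \ref{lem:gap}. So at termination $j=hi$ passes and $j-1$ fails, which forces $\nu(E_{s_{j-1}})>1$. Together with Lemma \ref{lem:three}, this gives $s_{j-1}\le t_{\max}\le s_{j+3}$. The bounds on $\sigma_k^*$ now follow from $t_{\max}\le(1+\epsilon)^3t_{\min}$, which is (\ref{eq:final}) in the appendix. The grid has $\bigO(\epsilon^{-1}\log\log n)$ points and $\epsilon^{-1}\le\log n$, so there are $\bigO(\log\log n)$ tests, each of cost $\bigO(n^2)$.
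\qed
\end{proof}

\subsection{Hardness in high dimension}
The simplex example shows that $\hat\sigma$ can be far from $\sigma_k^*$ when $d$ is close to $n$. One might hope that a more elaborate statistic would cover this case too. The next result, proved in the appendix, rules out every statistic computable in polynomial time, unless $\mathbf P=\np$.

\begin{theorem}\label{the:hard}
There is a constant $C'$ such that, given $n$ points in $\mathbb Q^n$, it is \np-hard to distinguish $\sigma_2^*\le C'\Delta^2$ from $\sigma_2^*=\infty$.
\end{theorem}

In particular, it is \np-hard to compute $\Delta^2/\sigma_2^*$ with additive error below $1/(2C')$. In this sense Theorem \ref{the:main}(b) is optimal up to the value of its constant.

\section{Conclusion}
We have studied the range of bandwidths on which \kkm cannot leave any initial partition. For every data set with $n/d$ large, this range ends essentially where the centered off-diagonal part of the kernel matrix first has an absolute row sum above one, and this point can be found quickly. In arbitrary dimension the rule is accurate up to an additive constant in $\Delta^2/\sigma$, which is the best form of guarantee available in polynomial time unless $\mathbf P=\np$.

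Our results concern the first bandwidth at which some partition changes. They do not assert that a particular partition changes there, nor that some partition changes at every larger bandwidth. Finding the corresponding threshold for a random initial partition, and the best error term in Theorem \ref{the:main}(c), are natural next steps.

\section*{Appendix}

\begin{proofone}
We use the notation of section \ref{sec:locating}, with $\Delta=1$.

(a) By Lemma \ref{lem:gap}, every gap is at least $(1-\frac32\nu(E_t))w$, which gives the first claim. The second follows from Lemma \ref{lem:necessary} and (\ref{eq:equiv}). In particular, $t$ is doubly quiet whenever $\nu(E_t)\le2/3$. Since $\nu(E_t)\le2ne^{-t}$, we have $t_{\max}\le\log(3n)<\infty$.

(b) Let $s=\max\{t_{\min},1\}$, so that all $t\ge s$ are quiet. Given $h\ge16$, take
\[
\epsilon=\frac{h}{2s},\qquad\beta=2,\qquad\gamma=1+\frac hs\le1+h,\qquad\tau=e^{-s}.
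\]
All entries of $E_s$ are at most $\tau$, so $f_{\gamma,\tau}[E_s]=E_{s+h}$. By Lemma \ref{lem:transfer} and (\ref{eq:L}),
\[
\nu(E_{s+h})\le96(1+h)e^{-h/2}\le96\cdot17\,e^{-8}<\tfrac23 .
\]
Thus $s+h$ is doubly quiet for all $h\ge16$, and $t_{\max}\le s+16\le t_{\min}+17$.

(c) Let $\epsilon$ be as in (\ref{eq:param}). If $t_{\min}\le1/2$, then $s=1/2$ satisfies the hypotheses of Lemma \ref{lem:three} but not its conclusion. So $t_{\min}>1/2$, and the lemma with $s=t_{\min}$ gives
\begin{equation}\label{eq:final}
\tfrac12<t_{\min}\le t_{\max}\le(1+\epsilon)^3t_{\min}.
\end{equation}
This is the first claim.

Now fix $d$ and let $n$ be large. Let $P_t$ keep the entries of $E_t$ for pairs at distance at most $2\sqrt{\log n}$, and vanish elsewhere. For $t\ge1/2$ the discarded entries are at most $n^{-2}$, so $\nu(E_t-P_t)\le2/n$. The open balls of radius $1/2$ around the data points are disjoint, so each row of $P_t$ has at most $m=(4\sqrt{\log n}+1)^d$ non-zero entries. Hence Lemma \ref{lem:sparse} applies for all $t\ge1/2$, with $\eta=\sqrt{m/n}$.

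The value $t_{\min}>1/2$ is quiet, so $2\|P_{t_{\min}}\|_\infty\le1+20\eta$. For $t\ge t_{\min}+23\eta$ it follows that $2\|P_t\|_\infty\le e^{-3\eta}\le1-2\eta$, so $t$ is doubly quiet. Therefore $t_{\max}\le(1+46\eta)t_{\min}$, and $\eta=\bigO(n^{-1/2}\log^{d/4}n)$.
\qed
\end{proofone}

\begin{prooftwo}
Let $\Delta=1$ and $t=1/\sigma$. Two clusters of a $k$-partition have $a+b\le N$, so $w\ge4/N$. By (\ref{eq:gap}), every gap is at least $4/N-3e^{-t}$. This is non-negative for $t\ge\log(3N/4)$.

Now suppose $t\ge(d+1)\log3$, and fix $x$. For $u\ge1$, comparing volumes shows that the number of data points with $\|x-y\|^2\le u$ is at most
\[
(2\sqrt u+1)^d\le(u+2)^d\le3^de^{d(u-1)/3}.
\]
Write each $e^{-t\|x-y\|^2}$ as the integral of $te^{-tu}$ over $u\ge\|x-y\|^2$. Since $t\ge d$, we obtain
\[
E_t(x,X)\le\int_1^\infty te^{-tu}\,3^de^{d(u-1)/3}\,du=3^de^{-t}\frac{t}{t-d/3}\le\frac13\cdot\frac32=\frac12 .
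\]
By Lemma \ref{lem:gap}, every gap is at least $(1-2\|E_t\|_\infty)w\ge0$.
\qed
\end{prooftwo}

\begin{proofthree}
We use the gap version of maximum cut \cite{almss,alimonti}. There is a constant $\delta>0$ for which the following is \np-hard: given a graph with $v$ vertices and maximum degree at most $3$, and a rational $c\in[0,3/2]$, distinguish $\mathrm{mc}\ge(c+\delta)v$ from $\mathrm{mc}\le(c-\delta)v$. Here $\mathrm{mc}$ is the size of a maximum cut. Let $\mathcal L$ be the Laplacian of the graph and $Q$ a large integer that depends only on $\delta$. All implied constants below are absolute.

\emph{The instance.} The points are indexed by a disjoint union $\{o\}\cup U\cup V\cup V'$. The set $U$ contains $Q^3$ copies of each vertex, $|V|=Q^4v$ and $|V'|=2Q^4v$. Let $Z(y,z)=-\mathcal L(i,j)/Q^4$ if $y$ and $z$ are copies of $i$ and $j$, and let $Z$ vanish outside $U\times U$. Define
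\[
g=\frac{\one_V}{|V|}-\frac{\one_{V'}}{|V'|},\qquad\alpha=\frac12-\frac{c}{4Q^2},\qquad W=Z+\alpha\,(e_og^T+ge_o^T).
\]
Then $Z\one=0$, $g^T\one=0$ and $\|Z\|_\infty\le6/Q$. The matrix $W$ has entries $\bigO(Q^{-4})$, absolute row sums $\bigO(1)$ and spectral norm $\bigO(1/Q)$.

Let $W_0$ be $W$ with its diagonal set to zero. The eigenvalues of $(I+W_0)/2$ lie in $[1/4,1]$, so it is the Gram matrix of $n$ points in $\mathbb R^n$. Their squared distances are $1-W_0(y,z)$. In polynomial time we compute a Cholesky factor to inverse polynomial accuracy, which gives a set $X\subset\mathbb Q^n$ with squared distances $1-W'(y,z)$. Here $W'$ is symmetric, has zero diagonal and satisfies $\|W'-W\|_\infty=\bigO(Q^{-4})$. In particular, $\Delta^2\ge1/2$.

\emph{The gaps.} Put $u=1/\sigma$ and $\lambda(u)=u/(e^u-1)\in(0,1)$. For $|z|\le1/2$ we have $|e^{uz}-1-uz|\le u^2z^2e^{u/2}$, and $u^2e^{u/2}/(e^u-1)$ is bounded on $(0,\infty)$. The squares of the entries in any row of $W'$ sum to $\bigO(Q^{-4})$, and $\|ge_o^T\|_\infty\le Q^{-4}$. Therefore
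\[
\frac{K_\sigma-e^{-u}\one\one^T}{1-e^{-u}}=I+\frac{\exp[uW']-\one\one^T}{e^u-1}=I+\lambda(u)(Z+\alpha e_og^T)+R_u ,
\]
where $\|R_u\|_\infty=\bigO(Q^{-4})$ uniformly in $u>0$. Every matrix $M$, symmetric or not, satisfies $|G_M|\le\|p\|_1\|M\|_\infty\|q\|_\infty\le4\|M\|_\infty w$. Hence, for every $2$-partition $(A,B)$ and every $x\in A$,
\begin{equation}\label{eq:hardgap}
\frac{G_{K_\sigma}}{(1-e^{-u})\,w}=1-\lambda(u)\Lambda+\bigO(Q^{-4}),\qquad\Lambda=-\frac{p^T(Z+\alpha e_og^T)\,q}{w}.
\end{equation}
Let $\xi_i$ be the fraction of the copies of vertex $i$ that lie in $B$. We have $q=\one/a-w\one_B$ and $Z(A,B)=-Z(B,B)=Q^2\xi^T\mathcal L\xi$, so
\[
\Lambda=\alpha\,p_o\,g(B)+2Z(x,B)+Q^2\,\xi^T\mathcal L\xi\left(\frac1b-\frac1a\right).
\]

\emph{The largest value of $\Lambda$.} The last two terms add up to $-G_Z/w=\bigO(1/Q)$. Also $|g(B)|\le1$, while $|p_o|\le1$ if $x\ne o$ and $p_o=2-1/a$ if $x=o$. So $\Lambda\ge1-1/Q$ is possible only if $x=o$ and $g(B)\ge1-\bigO(1/Q)$.

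Under these two conditions, $B$ contains all but a fraction $\bigO(1/Q)$ of $V$, and at most a fraction $\bigO(1/Q)$ of $V'$. Since $|U|=|V|/Q$, we get $b=(1+\bigO(1/Q))Q^4v$ and $a=(2+\bigO(1/Q))Q^4v$. Moreover, $Z(o,B)=0$. Finally, $0\le\xi^T\mathcal L\xi\le\mathrm{mc}\le3v/2$, because a convex function on $[0,1]^v$ attains its maximum at a vertex. Thus
\[
\Lambda=2\alpha\,g(B)+\frac{\xi^T\mathcal L\xi}{2Q^2v}+\bigO(Q^{-3}).
\]
The bounds $g(B)\le1$ and $\xi^T\mathcal L\xi\le\mathrm{mc}$ are attained together when $B$ consists of $V$ and all copies of one side of a maximum cut. We conclude that
\[
\max\Lambda=1+\frac{\mathrm{mc}/v-c}{2Q^2}+\bigO(Q^{-3}).
\]

If $\mathrm{mc}\le(c-\delta)v$, then $\max\Lambda\le1-\delta/(4Q^2)$. By (\ref{eq:hardgap}), all gaps are positive at all bandwidths, so $\sigma_2^*=\infty$. If $\mathrm{mc}\ge(c+\delta)v$, then $\max\Lambda\ge1+\delta/(4Q^2)$. At $u=Q^{-3}$ we have $\lambda(u)=1-\bigO(Q^{-3})$, so some gap is negative and $\sigma_2^*\le Q^3\le2Q^3\Delta^2$. The theorem holds with $C'=2Q^3$.
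\qed
\end{proofthree}

\end{document}
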